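# Variogram estimation when the trend cannot be estimated: exact conditions for consistency on a lattice

Claude

*Autonomous unpublished manuscript*

A single realization of a random field does not always allow its trend to be told apart from its correlated errors. We determine exactly when the variogram parameters can nevertheless be estimated consistently on a growing $d$-dimensional lattice. The trend is locally approximable by multiples of a class of bounded patterns, which may be any closed, convex, symmetric and translation-invariant class. The errors are stationary functions of independent variables, with a known bound on their dependence and tails, and their spectral densities form a compact family that is equicontinuous almost everywhere. Each class determines a band of frequencies, whose measure is its number of degrees of freedom per site. One estimator, which does not depend on the class, recovers the error spectrum outside this band. The parameters can be estimated consistently if and only if that part of the spectrum determines them. We also find the exact condition when only a bound on the degrees of freedom is known. For the exponential variogram with unknown sill and range, the threshold is one degree of freedom per site when the class is known and one half when it is not. The results concern consistency and give no rates.

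**Keywords and phrases:** Confounding, Covariance function, Difference-based estimator, Identifiability, Mean dimension, Nonparametric regression.

## 1. INTRODUCTION

We ask which trends permit consistent estimation of a variogram. The data follow the model

$$y(x)=g_N(x)+\epsilon(x),\qquad x\in\Lambda_N=\{1,\dots,N\}^d, \tag{1}$$

where $g_N$ is an unknown deterministic trend and $n=N^d$ tends to infinity. The error field $\epsilon$ is centered and stationary, with spectral density $f_\phi$ on $\mathbb T=\mathbb R^d/\mathbb Z^d$ and variogram

$$\gamma(h;\phi)=E\{\epsilon(x+h)-\epsilon(x)\}^2=2\int_{\mathbb T}\{1-\cos(2\pi h^{\mathrm T}\omega)\}f_\phi(\omega)\,d\omega .$$

It is well known that the same variation can often be assigned either to the trend or to the errors [7, 19]. Our aim is to locate the point at which this ambiguity makes estimation of $\phi$ impossible.

Existing methods fall mainly into two groups: (i) those that remove the trend by differencing nearby observations [4, 11, 21], and (ii) those that work with residuals from an estimate of the trend [8, 15]. There are also spectral methods that tolerate periodic components [5]. Bliznyuk, Carroll, Genton and Wang [1] brought differencing to variogram estimation with $d>1$. They proved consistency for a continuously differentiable trend and a variogram family that is identifiable modulo a quadratic function of the lag. They also pointed to weak identifiability between a highly variable trend and dependent errors as a difficulty for their method. These works give sufficient conditions for trends that are smooth, piecewise smooth or periodic, and so have a vanishing number of degrees of freedom per site. The same restriction, in the form of zero entropy, underlies the general results on separating signal from independent noise in [9, 17].

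Here we obtain conditions that are necessary and sufficient, and that cover trends with a positive number of degrees of freedom per site. Such a trend cannot in general be estimated, and its local differences need not be small. We describe the trend through an arbitrary closed, convex, symmetric and translation-invariant class $G$ of bounded patterns. Under assumptions A1 and A2 below, which require a known bound on dependence and tails and a regular compact variogram family, we prove the following.

1. The class determines a set of frequencies $\Omega(G)$. A single estimator, computed without knowledge of $G$, converges in measure to $f_\phi$ outside $\Omega(G)$ (Theorem 1).
2. If $G$ is known, $\phi$ can be estimated consistently if and only if it is determined by $f_\phi$ outside $\Omega(G)$ (Theorem 2).
3. If it is known only that $G$ has at most $\kappa<1$ degrees of freedom per site, $\phi$ can be estimated consistently if and only if, for any two parameter values, one spectral density exceeds the other on a set of measure greater than $\kappa$ (Theorem 3).

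Section 2 constructs the estimator and states these results. Section 3 computes $\Omega(G)$ for several classes. Section 4 treats the exponential variogram used in [1], and Section 5 discusses the assumptions. Proofs of the general results are in the Appendix.

## 2. VARIOGRAM ESTIMATION FROM PATCH DIFFERENCES

For vectors indexed by a finite set $\Lambda$ of sites, we use the normalized inner product $\langle u,v\rangle=(\#\Lambda)^{-1}\sum_{x\in\Lambda}u(x)\overline{v(x)}$ and its norm $\|\cdot\|$. Lebesgue measure on $\mathbb T$ is written $|A|$, so that $|\mathbb T|=1$. A set $A\subset\mathbb T$ is symmetric if $A=-A$. The Fourier transform of a sequence $a$ is $\hat a$, and $*$ denotes convolution on $\mathbb Z^d$.

### 2.1 Assumptions on the errors

Let $\phi^*\in\Phi$ be the true parameter, and let $\theta(m)\to0$ be a known sequence.

**A1:** $\epsilon(x)=\Psi\{\xi(x+\cdot)\}$ for an i.i.d. field $\xi$ and a measurable $\Psi$, and $\epsilon$ has mean zero and spectral density $f_{\phi^*}$. For each $m\ge1$ there is a centered function $e_m(0)$ of $\{\xi(k):|k|_\infty\le m\}$ with $|e_m(0)|\le m$ and $E\{\epsilon(0)-e_m(0)\}^2\le\theta(m)^2$.

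**A2:** $\Phi$ is a compact metric space, the map $\phi\mapsto f_\phi$ is continuous into $L^1(\mathbb T)$, and the even functions $f_\phi$, $\phi\in\Phi$, are equicontinuous at almost every frequency.

Neither $\Psi$ nor the law of $\xi$ is known. Conditioning and truncation show that every centered, square-integrable function of an i.i.d. field has approximations of the kind in A1 for some $\theta$. Assumption A2 allows infinite-dimensional families, and it allows spectral poles, as in long-memory models.

The Gaussian fields of the family satisfy A1 with a common $\theta$. Indeed, they are moving averages of Gaussian white noise with transfer functions $f_\phi^{1/2}$, and these functions form a compact subset of $L^2(\mathbb T)$. We always take $\theta$ large enough to admit these fields.

### 2.2 Trend classes and their dimension

A *trend class* is a nonempty set $G\subset[-1,1]^{\mathbb Z^d}$ that is convex, satisfies $G=-G$, and is closed under translations and pointwise limits. Any collection of patterns bounded by one generates a smallest such class. Write $G_r$ for the set of restrictions of members of $G$ to $\Lambda_r$.

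Cut $\Lambda_{r\lfloor N/r\rfloor}$ into $B=\lfloor N/r\rfloor^d$ disjoint translates of $\Lambda_r$, called *patches*. For a field $v$, let $v_i\in\mathbb R^{\Lambda_r}$ be its restriction to patch $i$. A sequence of trends $(g_N)$ belongs to $\mathcal T(G)$ if $\sup_N\|g_N\|<\infty$ and

$$\lim_{c\to\infty}\ \limsup_{r\to\infty}\ \limsup_{N\to\infty}\ \frac1B\sum_{i=1}^B\operatorname{dist}^2(g_{N,i},\,cG_r)=0. \tag{2}$$

Thus the trend need only resemble multiples of the patterns locally and in mean square, and its amplitude is unknown. The set $\mathcal T(G)$ is a vector space. If $G$ consists of the constants in $[-1,1]$, then $\mathcal T(G)$ contains $g_N(x)=g(x/N)$ for every Riemann integrable $g$ on $[0,1]^d$, and hence the trends of [1].

An estimator is *consistent under $G$* if it converges in probability to $\phi^*$ for every $\phi^*\in\Phi$, every error field satisfying A1, and every $(g_N)\in\mathcal T(G)$.

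Let $\mathcal N(K,\delta)$ be the smallest number of balls of radius $\delta$ that cover $K$. The number of degrees of freedom per site is

$$\dim G=\lim_{\delta\to0}\frac{\mathcal H(\delta)}{\log(1/\delta)},\qquad \mathcal H(\delta)=\limsup_{r\to\infty}\frac{\log\mathcal N(G_r,\delta)}{r^d}. \tag{3}$$

This is a mean-square version of the metric mean dimension of [14].

### 2.3 The confounded band

Let $Z$ be standard Gaussian white noise on $\mathbb Z^d$. For symmetric $A$, let $Z_A=a*Z$ with $\hat a=1_A$. Let $\Pi_{c,r}Z$ be the least squares fit of $cG_r$ to the restriction of $Z$ to $\Lambda_r$.

**Proposition 1.** *For every trend class $G$ there is a symmetric measurable set $\Omega=\Omega(G)$, unique up to null sets, such that, with the norm taken on $\Lambda_r$,*

$$\lim_{c\to\infty}\limsup_{r\to\infty}E\|\Pi_{c,r}Z-Z_\Omega\|^2=0. \tag{4}$$

*The limit in (3) exists, and $\dim G=|\Omega(G)|$.*

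We call $\Omega(G)$ the *confounded band*. It is the set of frequencies at which the class can fit pure noise. It can be much smaller than the set of frequencies at which trends in the class have power (Section 3).

Proposition 1 is a tool for the theorems below, and it has two precedents. Gromov [10] related the mean dimension of balls in invariant linear spaces to von Neumann dimension, which on $\mathbb Z^d$ is the measure of a frequency set. McGoff and Nobel [17] related zero entropy to zero Gaussian width through stationary couplings.

### 2.4 A cloud of patch differences

The variogram cloud compares single observations at nearby sites. We compare whole patches, and we let the data decide which patches to compare. Patch matching is familiar from image denoising and noise estimation [2, 6].

For $A\subset\mathbb T$, let $P_A$ be the orthogonal projection of $\mathbb C^{\Lambda_r}$ that keeps the discrete Fourier frequencies in $A$. For a partition $q$ of the patches into groups, put

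$$S_y(A;q)=\frac1B\sum_{L\in q}\frac1{2\,\#L}\sum_{i,i'\in L}\|P_A(y_i-y_{i'})\|^2=\frac1B\sum_{L\in q}\sum_{i\in L}\|P_A(y_i-\bar y_L)\|^2,$$

where $\bar y_L$ is the mean patch of group $L$. Let $S_y(A;r,R)$ be the minimum of $S_y(A;q)$ over partitions of the patches of side $r$ into at most $\exp(Rr^d)$ groups.

Identify $\mathbb T$ with $[0,1)^d$, and let $I_j(\omega)$ be the half-open dyadic cube of side $2^{-j}$ containing $\omega$. Put

$$\operatorname{osc}(I)=\sup_{\phi\in\Phi}\ \sup_{\omega,\omega'\in I}|f_\phi(\omega)-f_\phi(\omega')|.$$

Let $\sigma_0=1+\theta(1)$, which bounds the standard deviation of the errors. For $j\ge1$, set $t_j=2^{-j(d+1)}/(36\sigma_0)$, choose $m_j$ with $\theta(m_j)\le2^{-j}t_j$, and set

$$R_j=\Big\{\frac{t_j}{4m_j(2m_j+1)^d}\Big\}^2 .$$

Call a pair $(j,r)$ *admissible* if $2d/R_j\le r\le(\tfrac12\log n)^{1/d}$. The estimator of the spectral density is

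$$\widehat F(\omega)=\min_{(j,r)\ \mathrm{admissible}}\Big[\frac{S_y\{I_j(\omega);r,R_j\}}{|I_j(\omega)|}+\operatorname{osc}\{I_j(\omega)\}+2^{-j}\Big], \tag{5}$$

where an empty minimum is $+\infty$. As in Capon's method [3], residual power is minimized separately at each frequency. The limit on the number of groups keeps the minimization from fitting the errors.

**Theorem 1.** *Assume A1 and A2. For every trend class $G$ and every $(g_N)\in\mathcal T(G)$, the probability that $\widehat F\ge f_{\phi^*}$ on all of $\mathbb T$ tends to one, and*

$$\int_{\Omega(G)^c}\min\{1,|\widehat F-f_{\phi^*}|\}\,d\omega\to0\quad\text{in probability.}$$

### 2.5 The exact condition when the class is known

**Theorem 2.** *Assume A1 and A2, and let $G$ be a trend class. An estimator consistent under $G$ exists if and only if*

$$f_\phi=f_{\phi'}\ \text{almost everywhere on }\Omega(G)^c\quad\Longrightarrow\quad\phi=\phi'. \tag{6}$$

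*If (6) holds, a minimizer of $\int_{\Omega(G)^c}\min\{1,|\widehat F-f_\phi|\}$ is consistent. If (6) fails, no estimator is consistent even for Gaussian errors.*

Condition (6) takes the place of identifiability modulo a quadratic in [1].

### 2.6 The exact condition when the class is unknown

Suppose now that only a bound $\dim G\le\kappa$ is available. By Theorem 1, $\widehat F$ is then asymptotically correct on a fraction at least $1-\kappa$ of the frequencies, and elsewhere it errs upwards. This suggests a one-sided version of trimmed fitting [20]. With $u_+=\max(u,0)$, define

$$\tau_\kappa(u)=\inf_{|E|\ge1-\kappa}\int_E\min(1,u_+)\,d\omega .$$

Let $\widehat\phi_\kappa$ minimize

$$\tau_0(f_\phi-\widehat F)+\tau_\kappa(\widehat F-f_\phi). \tag{7}$$

**Theorem 3.** *Assume A1 and A2, and let $0\le\kappa<1$. An estimator that is consistent under every trend class of dimension at most $\kappa$ exists if and only if*

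$$\max\big(|\{f_\phi>f_{\phi'}\}|,\ |\{f_\phi<f_{\phi'}\}|\big)>\kappa\quad\text{for all }\phi\ne\phi'. \tag{8}$$

*If (8) holds, $\widehat\phi_\kappa$ is such an estimator. If (8) fails, none exists even for Gaussian errors.*

Exponentially decaying covariances have real-analytic spectral densities, and two distinct analytic functions differ almost everywhere. The next result therefore applies to the usual parametric variograms.

**Corollary 1.** *Assume A1 and A2. Suppose that $\Phi$ has at least two points, and that $f_\phi\ne f_{\phi'}$ almost everywhere whenever $\phi\ne\phi'$.*

*(a) An estimator consistent under $G$ exists if and only if $\dim G<1$.*

*(b) The single estimator $\widehat\phi_{1/2}$ is consistent under every $G$ with $\dim G<1/2$.*

## 3. EXAMPLES OF TREND CLASSES

**Proposition 2.**

*(a) Suppose $G$ is generated by a translation-invariant collection $\mathcal D$ whose restrictions to $\Lambda_r$ satisfy $\log\mathcal N(\mathcal D_r,\delta)=o(r^d)$ for every $\delta>0$. Then $\dim G=0$.*

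*(b) The class generated by $G\cup G'$ has band $\Omega(G)\cup\Omega(G')$.*

*(c) For a real sequence $a$ with $\sum_x|a(x)|\le1$, the class $G^a=\{a*u:\sup_x|u(x)|\le1\}$ has band $\{\hat a\ne0\}$. Every symmetric open set is the band of such a class.*

Part (a) covers the constants. It covers the waves $\cos\{2\pi p(x)\}$, where $p$ ranges over all polynomials of bounded degree, since rounding the coefficients modulo one gives $\log\mathcal N=O(\log r)$. The corresponding trends include seasonal terms with unknown periods and slowly varying amplitudes, as well as chirps.

For $d\ge2$, part (a) also covers the products $u(x_1)v(x_2,\dots,x_d)$ of arbitrary bounded sequences, for which $\log\mathcal N=O(r^{d-1})$. This gives bounded row and column effects and low-rank space-time interactions, with no smoothness at all.

Part (c) gives classes of every dimension in $[0,1]$. By part (b), one may add all the preceding trends to a member of $G^a$ without enlarging the band. Corollary 1(b) applies to such a sum whenever $|\{\hat a\ne0\}|<1/2$. The estimator need not know where $\hat a$ is supported or which of the other components are present.

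## 4. CASE STUDY: THE EXPONENTIAL VARIOGRAM

Let $\gamma(h;\phi)=2\sigma^2\{1-\exp(-\lambda|h|_2)\}$, with $\phi=(\sigma^2,\lambda)$ in a compact set $\Phi\subset(0,\infty)^2$ that has nonempty interior. The spectral densities are positive, real-analytic in $\omega$, jointly continuous in $(\omega,\phi)$, and distinct for distinct parameters. Hence A2 holds and Corollary 1 applies.

**Corollary 2.** *For this family, under A1 and for every $d$, consistent estimation under a known class $G$ is possible if and only if $\dim G<1$. One estimator is consistent under all classes of dimension less than $1/2$. No estimator is consistent under all classes of dimension at most $1/2$.*

*Proof.* Only the last assertion needs proof. Take an interior point $\phi=(\sigma^2,\lambda)$ and $\lambda'\ne\lambda$. The ratio $f_{(1,\lambda)}/f_{(1,\lambda')}$ is analytic and nonconstant, so its level sets are null. Let $t$ be a median of this ratio under Lebesgue measure, and put $\phi'=(t\sigma^2,\lambda')$. Both sets in (8) then have measure $1/2$. As $\lambda'\to\lambda$ the ratio tends to one uniformly, so $\phi'\in\Phi$ for $\lambda'$ close to $\lambda$. Theorem 3 applies. ∎

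**The trend itself is not estimable when $\dim G>0$.** Let $W$, $W'$ and $\epsilon^\circ$ be independent Gaussian fields with spectral densities $f_\phi1_\Omega$, $f_\phi1_\Omega$ and $f_\phi1_{\Omega^c}$. Appendix A.5 shows that almost all paths of $W$ and $W'$ belong to $\mathcal T(G)$. In $y=W+W'+\epsilon^\circ$, either $W$ or $W'$ may be read as the trend, and the errors are Gaussian with density $f_\phi$ in both readings. Since $\|W-W'\|^2\to2\int_\Omega f_\phi>0$, no estimator satisfies $\|\widehat g-g_N\|\to0$ in probability throughout $\mathcal T(G)$.

**Binned variograms can fail already at dimension zero.** Let $\alpha$ be irrational and $u(x)=\sqrt2\cos(2\pi\alpha|x|_2^2)$. By Weyl's equidistribution theorem, the spatial average of $u(x)u(x+h)$ tends to $1$ for $h=0$ and to $0$ otherwise. Take $g=a*u$ with $\hat a=f_\phi^{1/2}$. The sequence $a$ is summable, so $g$ lies in a multiple of the class generated by quadratic waves, which has dimension zero.

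Under this trend, the classical binned variogram at each lag $h$ tends to $2\gamma(h;\phi)$. Suppose $(2\sigma^2,\lambda)\in\Phi$. Then any continuous function of finitely many binned variograms that is consistent without a trend converges to $(2\sigma^2,\lambda)$. In contrast, $\widehat\phi_{1/2}$ converges to $(\sigma^2,\lambda)$.

**Knowing one parameter raises the threshold.** If $\lambda$ is known, (8) holds for every $\kappa<1$. If instead $\sigma^2$ is known, let $d=1$ and $\rho=e^{-\lambda}\in[\rho_0,\rho_1]$ with $0<\rho_0<\rho_1<1$. Two densities cross where $\cos(2\pi\omega)=(\rho+\rho')/(1+\rho\rho')$. The larger set in (8) therefore has measure $1/2+\pi^{-1}\arcsin\{(\rho+\rho')/(1+\rho\rho')\}$, and (8) holds exactly when

$$\kappa\le\frac12+\frac2\pi\arctan\rho_0 .$$

## 5. DISCUSSION AND EXTENSIONS

Within the framework of Section 2, a trend class obstructs variogram estimation only through one set of frequencies, however nonlinear its description. For the exponential variogram, not knowing the class halves the dimension that can be tolerated. A similar factor of two separates sampling of multiband signals with known and unknown bands [18]. We close with two remarks on the assumptions and a note on limitations.

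**The threshold $1/2$ persists for bounded trends.** The necessity proofs use Gaussian paths, which satisfy (2) but are unbounded. We do not claim that (6) or (8) is necessary when trends must lie exactly in some $cG$. For the exponential family, however, impossibility persists under that restriction for every $\kappa>1/2$, once $\theta$ is large enough.

To see this, take $\phi,\phi'$ from the proof of Corollary 2 and put $\Delta=f_{\phi'}-f_\phi$. Let $\psi$ be smooth and even, equal to $|u|^{1/2}/2$ for $|u|\ge\delta$, and between $\delta^{1/2}/4$ and $\delta^{1/2}/2$ otherwise. The function $\chi(u)=\psi(u)+u/\{4\psi(u)\}$ vanishes for $u\le-\delta$ and satisfies

$$\chi(u)^2-\chi(-u)^2=u,\qquad \chi(u)^2\le3\delta+|u|.$$

Define summable sequences by $\hat a=\chi(\Delta)$ and $\hat a'=\chi(-\Delta)$. For $\phi'$ near $\phi$ and small $\delta$, the function $f_\phi-\chi(-\Delta)^2$ is positive, and each of $\hat a,\hat a'$ is nonzero on a set of measure at most $\kappa$. Let $\epsilon^\circ$ be Gaussian with density $f_\phi-\chi(-\Delta)^2$, and let $\xi,\xi'$ be fields of random signs, all independent. In $y=\epsilon^\circ+a*\xi+a'*\xi'$, reading $a*\xi$ as the trend gives the parameter $\phi$, and reading $a'*\xi'$ as the trend gives $\phi'$.

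**A known bound on dependence cannot simply be dropped.** Consider the family $f_\phi\equiv\sigma^2\in[1,2]$, and let $\epsilon$ consist of independent signs. Give each site $k$ an independent uniform label, frequency $V_k$ and phase $V_k'$. Put

$$\eta_\ell(x)=\sqrt2\cos[2\pi\{V_k^{\mathrm T}(x-k)+V_k'\}],$$

where $k$ has the largest label within distance $\ell$ of $x$. The field $\epsilon+\eta_\ell$ is bounded, finitely dependent and uncorrelated, with variance $2$.

An estimator consistent for all these error fields also tends to $2$ on $\epsilon+\eta_{\ell_N}$, provided $\ell_N\to\infty$ slowly enough. For each $r$, the expected fraction of patches on which $\eta_{\ell_N}$ is not a single sinusoid tends to zero. By Markov's inequality, we can fix realizations $g_N$ of $\eta_{\ell_N}$ for which these fractions tend to zero and the estimator still tends to $2$. These realizations satisfy (2) for a class of dimension zero, and the true variance is then $1$.

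**Limitations.** The estimator (5) is designed to establish what is possible. Its constants are very conservative and it requires optimal clusterings, so we do not propose it for routine use in this form. We have not treated rates of convergence or scattered sites. For nonconvex collections of patterns, our results give only the sufficient conditions obtained from the generated class.

## APPENDIX A

Throughout, $\Omega=\Omega(G)$. A *Jordan set* is a subset of $\mathbb T$ with null boundary, and a *simple set* is a finite union of dyadic cubes. Besides the ergodic theorem along cubes, we use three standard results.

* *Mehler's formula* [12]. Let $Z'$ be an independent copy of $Z$ and $0<t<1$. The operator $O_tX=E[X\{tZ+(1-t^2)^{1/2}Z'\}\mid Z]$ on square-integrable functions of $Z$ equals $\sum_{k\ge0}t^kJ_k$. Here $J_k$ is the orthogonal projection onto the $k$th Wiener chaos, and the first chaos is $\{(a*Z)(0):a\in\ell^2\}$.
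* *Sudakov's inequality* [13]. For bounded $K\subset\mathbb R^{\Lambda_r}$, $\log\mathcal N(K,\delta)\le Cr^d\delta^{-2}\{E\sup_{v\in K}\langle Z,v\rangle\}^2$, with $C$ absolute.
* *The bounded differences inequality* [16]. If changing the $k$th of finitely many independent arguments changes $X$ by at most $c_k$, then $P(X-EX>s)\le\exp(-2s^2/\sum_kc_k^2)$.

### A.1 Construction of the band

For a real square-integrable function $X$ of $Z$, write $X(x)=X\{Z(x+\cdot)\}$. Let $\mathcal K$ be the set of $X$ for which the field $X(\cdot)$ belongs to $G$ almost surely. Let $\mathcal M$ be the $L^2$ closure of $\bigcup_{c>0}c\mathcal K$. The set $\mathcal K$ is convex, symmetric and shift-invariant, so $\mathcal M$ is a closed shift-invariant subspace.

**Lemma 1.** *We have $J_1\mathcal M\subset\mathcal M$. Moreover, there is a symmetric measurable set $\Omega$ such that, for every real $a\in\ell^2$:*

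*(a) $(a*Z)(0)\in\mathcal M$ if and only if $\hat a=0$ almost everywhere outside $\Omega$;*

*(b) $\displaystyle\limsup_{r\to\infty}E\sup_{g\in G_r}\langle a*Z,g\rangle\le\Big(\int_\Omega|\hat a|^2\Big)^{1/2}$.*

*Proof.* If $X\in\mathcal K$, the field of $O_tX$ is a conditional mean of a $G$-valued field. It belongs to $G$ because $G$ is closed and convex. Hence $O_t\mathcal M\subset\mathcal M$. For $X\in\mathcal M$ and $X'\perp\mathcal M$, the power series $\sum_kt^kE(X'J_kX)$ vanishes on $(0,1)$. Thus $E(X'J_1X)=0$, which proves $J_1\mathcal M\subset\mathcal M$.

The sequences $a$ with $(a*Z)(0)\in\mathcal M$ form a closed translation-invariant subspace of $\ell^2$. The orthogonal projection onto its complexification commutes with translations. It is therefore a Fourier multiplier, and being idempotent it has the form $1_\Omega$; this is Wiener's theorem. The projection preserves real sequences, so $\Omega$ may be taken symmetric. This proves (a).

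For (b), put $V=a*Z$, and let $V_\Omega$ have transfer function $\hat a1_\Omega$. For $X\in\mathcal K$ we have $J_1X\in\mathcal M$ and $|X|\le1$. Part (a) and Parseval's identity give

$$E\{V(0)X\}=E\{V(0)J_1X\}=E\{V_\Omega(0)X\}\le\Big(\int_\Omega|\hat a|^2\Big)^{1/2}. \tag{9}$$

Choose a measurable map $u_r$ into $G$ such that, on $\Lambda_r$, $E\langle V,u_r(Z)\rangle$ is within $1/r$ of the expected supremum in (b). Define

$$X_r=r^{-d}\sum_{x\in\Lambda_r}u_r\{Z(\cdot-x)\}(x).$$

By stationarity, $E\{V(0)X_r\}=E\langle V,u_r(Z)\rangle$. Furthermore,

$$X_r(z)=r^{-d}\sum_{x\in\Lambda_r-z}u_r\{Z(\cdot-x)\}(x+z).$$

Replacing the range of summation by $\Lambda_r$ changes this by at most $2|z|_1/r$. The result, as a function of $z$, is an average of translates of members of $G$, and so belongs to $G$.

Pass to a subsequence that attains the upper limit in (b) and along which $X_r$ converges weakly in $L^2$ to some $X$. By Mazur's lemma, convex combinations of ever later terms converge to $X$ in $L^2$. Along a further subsequence they converge almost surely at every site. Since $G$ is convex and closed, $X\in\mathcal K$. The upper limit equals $E\{V(0)X\}$, and (9) applies. ∎

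For symmetric $A$, the lemma yields the criterion

$$|A\cap\Omega|=0\quad\Longleftrightarrow\quad E\sup_{g\in G_r}\langle Z_A,g\rangle\to0. \tag{10}$$

The forward implication is (b). Conversely, suppose $|A\cap\Omega|>0$. By (a), some $X\in c\mathcal K$ is within $|A\cap\Omega|/2$ of $Z_\Omega(0)$ in $L^2$. Then $E\langle Z_A,X(\cdot)/c\rangle\ge|A\cap\Omega|/(2c)$ for every $r$.

**Lemma 2.** *For a symmetric Jordan set $A$, $E\|P_AZ-Z_A\|^2\to0$ on $\Lambda_r$. For every Jordan set $A$ and every $\delta>0$,*

$$\limsup_{r\to\infty}r^{-d}\log\mathcal N(P_AG_r,\delta)\le2C|A\cap\Omega|/\delta^2. \tag{11}$$

*Proof.* Choose a real, even, finitely supported $a$ with $\int|1_A-\hat a|^2\le\eta^2$. The mean squared distance from $P_AZ$ to the circular convolution of $a$ and $Z$ on $\Lambda_r$ is a Riemann sum for this integral. Circular and ordinary convolution agree outside $O(r^{d-1})$ sites and have bounded variances. Finally, $E\|a*Z-Z_A\|^2\le\eta^2$. Letting $\eta\to0$ proves the first assertion.

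For symmetric $A$, this assertion and Lemma 1(b) give

$$\limsup_rE\sup_{g\in G_r}\langle Z,P_Ag\rangle\le|A\cap\Omega|^{1/2}.$$

Sudakov's inequality gives (11) with $C$ in place of $2C$. For general $A$, use $P_A=P_AP_{A\cup(-A)}$ and $|\{A\cup(-A)\}\cap\Omega|\le2|A\cap\Omega|$. ∎

### A.2 Proof of Proposition 1

*The limit (4).* Given $\delta>0$ and any sufficiently large $c$, Lemma 1(a) provides $X\in c\mathcal K$ with $E\{X-Z_\Omega(0)\}^2\le\delta$. Expanding $\|Z-\Pi_{c,r}Z\|^2\le\|Z-X(\cdot)\|^2$ gives

$$\|Z_\Omega-\Pi_{c,r}Z\|^2\le\|Z_\Omega-X(\cdot)\|^2+4c\sup_{g\in G_r}\langle Z_{\Omega^c},g\rangle .$$

By (10), the expectation of the last term tends to zero. This proves (4). Uniqueness follows from $E\|Z_\Omega-Z_{\Omega'}\|^2=|\Omega\triangle\Omega'|$.

*Upper bound on the dimension.* Let $0<\delta<1$, and choose a symmetric Jordan set $A$ with $|A\triangle\Omega^c|\le\eta$. The set $P_{A^c}G_r$ lies in the unit ball of a real space of dimension $\{|A^c|+o(1)\}r^d$. Cover it at radius $\delta/2$ by the volume bound, and cover $P_AG_r$ at the same radius by (11). This gives

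$$\mathcal H(\delta)\le(|\Omega|+\eta)\log(5/\delta)+8C\eta/\delta^2 .$$

Letting $\eta\to0$ shows that $\mathcal H(\delta)\le|\Omega|\log(5/\delta)$.

*Lower bound on the dimension.* Fix $0<s<1$ and a symmetric Jordan set $A$ with $|A\triangle\Omega|\le s^2/64$. By Lemmas 1(a) and 2, there is $c$ such that $E\operatorname{dist}^2(P_AZ,cG_r)\le s^2/4$ for large $r$. Also $E\|P_AZ\|^2\le1$. Let $\mathcal C$ be a maximal $s$-separated subset of $\{v\in cG_r:\|v\|\le3\}$. By Markov's inequality, $P_AZ$ is within $2s$ of $\mathcal C$ with probability at least $1/2$.

Put $p=r^d$, and let $k=\{|A|+o(1)\}p$ be the rank of $P_A$. For any $v$,

$$P(\|P_AZ-v\|\le2s)\le e^{2p}E\exp\{-p\|P_AZ-v\|^2/(2s^2)\}\le e^{2p}s^k .$$

Hence $\#\mathcal C\ge\tfrac12e^{-2p}s^{-k}$.

Let $\beta=s/12$ and $J\ge1$. By convexity, the points $(1-\beta)\sum_{i=0}^{J-1}\beta^iv_i$ with $v_i\in\mathcal C$ belong to $cG_r$. Two of them whose sequences first differ at index $i$ are at distance at least $\beta^i\{(1-\beta)s-6\beta\}\ge5\beta^J$. Therefore

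$$\mathcal H(2\beta^J/c)\ge J\{|A|\log(1/s)-2\}.$$

Since $\mathcal H$ is monotone,

$$\liminf_{\delta\to0}\frac{\mathcal H(\delta)}{\log(1/\delta)}\ge\frac{(|\Omega|-s)\log(1/s)-2}{\log(12/s)}.$$

Letting $s\to0$ completes the proof. ∎

### A.3 Proof of Proposition 2

(a) The supremum of a linear functional over $G_r$ equals its supremum over $\pm\mathcal D_r$. Take a $2\delta$-net inside $\mathcal D_r$ with at most $\mathcal N(\mathcal D_r,\delta)$ points. The Gaussian maximal inequality gives

$$E\sup_{g\in G_r}\langle Z,g\rangle\le2\delta+[2r^{-d}\log\{2\mathcal N(\mathcal D_r,\delta)\}]^{1/2}.$$

Now apply (10) with $A=\mathbb T$.

(b) The supremum in (10) for the generated class is the larger of the nonnegative suprema for $G$ and $G'$. Its expectation tends to zero exactly when both of theirs do.

(c) The set $G^a$ is a continuous image of the compact set $[-1,1]^{\mathbb Z^d}$, so it is closed and is a trend class. The variable $X=(a*\operatorname{sign}Z)(0)$ belongs to $\mathcal K$, and $J_1X=(2/\pi)^{1/2}(a*Z)(0)$. Lemma 1 gives $\{\hat a\ne0\}\subset\Omega$ up to a null set.

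For the reverse inclusion, let $V=Z_{\{\hat a=0\}}$, so that $\sum_xa(x-k)V(x)=0$ for every $k$. We have

$$\sup_{g\in G^a_r}\langle V,g\rangle=r^{-d}\sum_{k\in\mathbb Z^d}\Big|\sum_{x\in\Lambda_r}a(x-k)V(x)\Big|.$$

For $k\in\Lambda_r$, the inner sum may be taken over $x\notin\Lambda_r$ instead. The expectation is then at most $2\sum_h|a(h)|\min(1,|h|_1/r)$, which tends to zero. Criterion (10) gives the inclusion.

Finally, every symmetric open set is the set where some smooth, even, nonnegative function is positive. The Fourier coefficients of that function are summable, and after rescaling they give the required $a$. ∎

### A.4 Proof of Theorem 1

Write $f=f_{\phi^*}$, and define $S_g$ as $S_y$ with $g_N$ in place of $y$. The first lemma shows that no permitted grouping can fit the errors.

**Lemma 3.** *With probability tending to one,*

$$\Big|S_y(I;q)-S_g(I;q)-\int_If\Big|\le\tfrac12S_g(I;q)+2^{-j}|I| \tag{12}$$

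*simultaneously for all admissible $(j,r)$, all dyadic cubes $I$ of side $2^{-j}$, and all partitions $q$ into at most $\exp(R_jr^d)$ groups.*

*Proof.* Write $t=t_j$, $m=m_j$, $R=R_j$ and $w=(2m+1)^d$. Let $e$ be the stationary field obtained by shifting $e_m(0)$. Unless stated otherwise, norms are taken over the union of the patches. For large $N$, this union has $n'=Br^d\ge n/2$ sites. Admissibility gives $2^{jd}\le1/R\le r\le\log n$, so there are at most $(\log n)^3$ triples $(j,r,I)$.

*Step 1: approximation.* The probability that the mean square of $\epsilon-e$ over $\Lambda_N$ exceeds $t^2/2$ is at most $2\cdot4^{-j}$, by Markov's inequality. For each fixed $j$ it tends to zero, by the ergodic theorem. Summing over $j$ with dominated convergence shows that, with probability tending to one, $\|\epsilon-e\|\le t$ for all admissible $(j,r)$.

*Step 2: projections of the errors.* Let $\Pi_q$ replace each patch by its group mean, and let $P_I$ act patch by patch. These orthogonal projections commute. Put $Q=P_I(1-\Pi_q)$, so that $S_v(I;q)=\|Qv\|^2$.

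Let $\mathcal V$ be the real space spanned by the range of $\Pi_q$ and by the real and imaginary parts of $Qg_N$. For given $(I,q)$ this space is nonrandom. Its dimension is at most $e^{Rr^d}r^d+2\le n^{1/2}\log n+2$.

For a real unit vector $u$, changing $\xi(k)$ changes $\langle u,e\rangle$ by at most

$$c_k=\frac{2m}{n'}\sum_{|x-k|_\infty\le m}|u(x)|,\qquad\text{where}\quad\sum_kc_k^2\le\frac{4m^2w^2}{n'}.$$

Thus $P(\langle u,e\rangle>t/2)\le\exp(-2Rn')$. The unit sphere of $\mathcal V$ has a $1/2$-net with at most $5^{\dim\mathcal V}$ points, and there are at most $\exp(Rn')$ partitions. Hence the probability that the projection of $e$ onto some $\mathcal V$ has norm above $t$ is at most

$$(\log n)^3\,5^{\,n^{1/2}\log n+2}\exp\{-n/(2\log n)\}\to0 .$$

Together with Step 1, this gives, simultaneously and with probability tending to one,

$$\|\Pi_q\epsilon\|\le2t,\qquad|\langle Qg_N,\epsilon\rangle|\le2t\,S_g(I;q)^{1/2}. \tag{13}$$

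*Step 3: power in a cube.* The covariance $C_e$ of $e$ is bounded by $m^2$ and vanishes for $|h|_\infty>2m$. Let $f_e$ be its spectral density. Then

$$E\|P_Ie\|^2=\sum_hC_e(h)\prod_{l=1}^d\Big(1-\frac{|h_l|}r\Big)\,r^{-d}\!\!\sum_{\omega\in I\cap r^{-1}\mathbb Z^d}\!\!e^{-2\pi\mathrm ih^{\mathrm T}\omega}.$$

The product differs from one by at most $2md/r$. The Riemann sum differs from its integral over $I$ by at most $(2d+4\pi md)/r$. Since $w^2\ge m(4m+1)^d$ and $r\ge2d/R$,

$$\Big|E\|P_Ie\|^2-\int_If_e\Big|\le\frac{17d\,m^3(4m+1)^d}r\le t^2 .$$

The quantity $\|P_Ie\|^2$ is an average of $B$ terms in $[0,m^2]$, and terms from nonadjacent patches are independent. By Chebyshev's inequality, it deviates from its mean by more than $t^2$ with probability at most $3^d(m/t)^4/B\le3^d(\log n)^3/n$. This bound still tends to zero after summation over all triples.

Band-pass filtering is a contraction in $L^2$, so $|(\int_If_e)^{1/2}-(\int_If)^{1/2}|\le\theta(m)\le t$. Combining these facts with Step 1 gives $\big|\|P_I\epsilon\|-(\int_If)^{1/2}\big|\le4t$. Therefore

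$$\Big|\|P_I\epsilon\|^2-\int_If\Big|\le8\sigma_0t+16t^2. \tag{14}$$

*Step 4: conclusion.* We have

$$S_y(I;q)=S_g(I;q)+2\operatorname{Re}\langle Qg_N,\epsilon\rangle+\|P_I\epsilon\|^2-\|P_I\Pi_q\epsilon\|^2 .$$

Apply (13), (14) and $4tS_g^{1/2}\le S_g/2+8t^2$. The left side of (12) is at most $S_g/2+8\sigma_0t+28t^2$, and $8\sigma_0t+28t^2\le36\sigma_0t=2^{-j}|I|$. ∎

On the event of Lemma 3, minimizing over $q$ and using (5) gives $0\le\widehat F-f\le U_N$, where

$$U_N(\omega)=\min_{(j,r)\ \mathrm{admissible}}\Big[\frac{3S_g\{I_j(\omega);r,R_j\}}{2|I_j(\omega)|}+2\operatorname{osc}\{I_j(\omega)\}+2^{1-j}\Big]$$

is nonrandom. The theorem therefore follows from the next lemma. The difficulty in it is that $\Omega$ is only measurable and may meet every cube in positive measure, so (11) cannot be applied one cube at a time.

**Lemma 4.** *$U_N\to0$ in Lebesgue measure on $\Omega^c$.*

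*Proof.* It suffices to show that every subsequence has a further subsequence along which $U_N\to0$ almost everywhere on $\Omega^c$.

*Step 1: a limiting set function.* Let $\mathcal R=\{2^kR_j:k\in\mathbb Z,\ j\ge1\}$. For each $r$ and all large $N$, $S_g(A;r,R)\le2\sup_N\|g_N\|^2$. By two diagonal extractions, first in $N$ and then in $r$, we may assume that

$$\bar S(A;R)=\lim_r\lim_NS_g(A;r,R)$$

exists for all simple $A$ and all $R\in\mathcal R$. It is nonincreasing in $R$. Put $D(A)=\lim_{R\to0}\bar S(A;R)=\sup_R\bar S(A;R)$.

For a fixed partition, $S_g(A;q)$ is additive in $A$. Refining a partition cannot increase $S_g(A;q)$ for any $A$. The common refinement of two partitions with at most $\exp(Rr^d)$ groups has at most $\exp(2Rr^d)$ groups. Hence, for disjoint simple sets $A$ and $A'$,

$$\bar S(A\cup A';2R)\le\bar S(A;R)+\bar S(A';R)\le\bar S(A\cup A';R). \tag{15}$$

Letting $R\to0$ shows that $D$ is finitely additive. Consequently $D\{I_j(\omega)\}/|I_j(\omega)|$ is a nonnegative martingale under Lebesgue measure. It converges almost everywhere to an integrable function $\zeta$. Fatou's lemma gives $\int_A\zeta\le D(A)$ for simple $A$.

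*Step 2: sets that nearly avoid the band.* We claim that, for every $\delta>0$ and $R\in\mathcal R$, there is $\eta>0$ such that

$$\bar S(A;R)\le\delta\quad\text{for every simple }A\text{ with }|A\cap\Omega|\le\eta. \tag{16}$$

Choose $c$ so that the double upper limit in (2) is at most $\delta/4$. If $\eta$ is small enough, (11) shows that for large $r$ the set $P_A(cG_r)$ is covered by at most $\exp(Rr^d)$ balls of radius $\delta^{1/2}/2$. Group the patches according to the center nearest to $P_Ag_{N,i}$. Group means minimize squared error, so

$$S_g(A;r,R)\le\frac2B\sum_i\operatorname{dist}^2(g_{N,i},cG_r)+\frac\delta2 .$$

Taking limits proves (16).

*Step 3: $\zeta$ vanishes outside the band.* Given $\delta>0$, choose $R$ with $\bar S(\mathbb T;2R)\ge D(\mathbb T)-\delta$. For any $A$ as in (16), inequality (15) gives

$$D(\mathbb T)-\delta\le\bar S(A;R)+\bar S(A^c;R)\le\delta+D(A^c).$$

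By additivity, $D(A)\le2\delta$, and so $\int_A\zeta\le2\delta$. Approximating $\Omega^c$ in measure by simple sets gives $\int_{\Omega^c}\zeta\le2\delta$. Thus $\zeta=0$ almost everywhere on $\Omega^c$.

*Step 4: conclusion.* Each fixed pair $(j,r)$ with $r\ge2d/R_j$ is admissible for large $N$. Letting $N$ and then $r$ tend to infinity along the chosen subsequences gives, for every $j$,

$$\limsup_NU_N(\omega)\le\frac{3D\{I_j(\omega)\}}{2|I_j(\omega)|}+2\operatorname{osc}\{I_j(\omega)\}+2^{1-j}.$$

By Step 3 and A2, the right side tends to zero as $j\to\infty$ for almost every $\omega\in\Omega^c$. ∎

### A.5 Proofs of Theorems 2 and 3 and of Corollary 1

All criteria are continuous in $\phi$, by A2. To ensure measurability, they may be minimized to within $1/N$ over a countable dense subset of $\Phi$. Put $f=f_{\phi^*}$ and

$$\Delta_N=\int_{\Omega^c}\min\{1,|\widehat F-f|\},$$

which tends to zero in probability by Theorem 1.

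*Sufficiency in Theorem 2.* The triangle inequality and the minimizing property give

$$\int_{\Omega^c}\min\{1,|f_{\widehat\phi}-f|\}\le2\Delta_N+1/N .$$

The left side is a continuous function of $\widehat\phi$, and by (6) it vanishes only at $\phi^*$. Compactness of $\Phi$ gives consistency.

*Sufficiency in Theorem 3.* Let $|\Omega|\le\kappa$, and work on the event $\widehat F\ge f$. Taking $E=\Omega^c$ shows that (7) is at most $\Delta_N$ at $\phi^*$. For every $\phi$,

$$\tau_{|\Omega|}(f_\phi-f)\le\tau_0(f_\phi-\widehat F)+\Delta_N,\qquad\tau_\kappa(f-f_\phi)\le\tau_\kappa(\widehat F-f_\phi).$$

The continuous function $T(\phi)=\tau_{|\Omega|}(f_\phi-f)+\tau_\kappa(f-f_\phi)$ therefore satisfies $T(\widehat\phi_\kappa)\le2\Delta_N+1/N$.

Now $\tau_\kappa(u)=0$ if and only if $|\{u>0\}|\le\kappa$. Hence $T(\phi)=0$ means that

$$|\{f_\phi>f\}|\le|\Omega|\quad\text{and}\quad|\{f_\phi<f\}|\le\kappa. \tag{17}$$

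Under (8), this forces $\phi=\phi^*$. Compactness again gives consistency.

*Gaussian paths in the band are trends.* Let $W=a*Z$, where $\hat a=0$ outside $\Omega(G)$. By Lemma 1(a), there are $X_k\in c_k\mathcal K$ with $E\{W(0)-X_k\}^2\le1/k$. Every patch of $X_k(\cdot)$ belongs to $c_kG_r$. The pointwise ergodic theorem gives, almost surely and for all $k$ and $r$,

$$\limsup_{N\to\infty}\frac1B\sum_i\operatorname{dist}^2(W_i,c_kG_r)\le\frac1k .$$

It also shows that the mean squares of $W$ over $\Lambda_N$ are bounded. Thus the restrictions of almost every path of $W$ form a member of $\mathcal T(G)$.

*Necessity in both theorems.* Suppose that $\phi_0\ne\phi_1$ and that two classes $G^{(0)},G^{(1)}$ satisfy, up to null sets,

$$\{f_{\phi_1}>f_{\phi_0}\}\subset\Omega(G^{(0)}),\qquad\{f_{\phi_0}>f_{\phi_1}\}\subset\Omega(G^{(1)}). \tag{18}$$

For $l=0,1$, let $W^{(l)}$ and $\epsilon^{(l)}$ be independent centered Gaussian fields with spectral densities $(f_{\phi_{1-l}}-f_{\phi_l})_+$ and $f_{\phi_l}$. Almost every path of $W^{(l)}$ is a trend in $\mathcal T(G^{(l)})$.

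Suppose an estimator is consistent under both classes. By conditioning on $W^{(l)}$ and dominated convergence, it tends in probability to $\phi_l$ when applied to $W^{(l)}+\epsilon^{(l)}$. But these two fields have the same law, since both are centered Gaussian with spectral density $\max(f_{\phi_0},f_{\phi_1})$. This is a contradiction.

If (6) fails, then (18) holds for some $\phi_0\ne\phi_1$ with $G^{(0)}=G^{(1)}=G$. This completes the proof of Theorem 2.

If (8) fails, then for some $\phi_0\ne\phi_1$ both sets on the left of the inclusions in (18) have measure at most $\kappa$. The densities are even and continuous almost everywhere, so each set differs by a null set from its interior, which is symmetric. Proposition 2(c) supplies classes with these interiors as their bands. By Proposition 1, their dimensions are at most $\kappa$. This completes the proof of Theorem 3.

*Corollary 1.* Under its hypothesis, (6) holds if and only if $|\Omega^c|>0$. With Proposition 1, this gives (a). For (b), take $\kappa=1/2$ and $|\Omega|<1/2$ in the sufficiency argument for Theorem 3. Then (17) implies $|\{f_\phi\ne f\}|<1$, and hence $\phi=\phi^*$. ∎
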